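# A Polynomial Time Approximation Scheme for Projection Pursuit in Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divisive clustering methods split high dimensional data along a direction in which the projected density is multimodal, and they choose that direction heuristically. We show that for every mixture of a fixed number of log-concave densities, the global search over directions can be solved to any fixed additive accuracy in time polynomial in the dimension $d$. Nothing is assumed about weights, covariances or separation. The algorithm returns a list of bounded length which approximates, in bounded Lipschitz distance, every projection of the normalised distribution onto a fixed number of directions. This yields nearly optimal minimum density hyperplanes at a fixed bandwidth, and nearly the largest dip among projections of bounded density. The exponent of the running time depends on the fixed parameters.

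We also prove that an isotropic log-concave distribution has only $O(d)$ nearly orthogonal directions whose projections are a fixed distance from Gaussian. This order is optimal. When the components share a common shape, their weights are bounded below and the condition number is polynomially bounded, the search can be made in one pass over polynomially many observations while storing $O(d)$ numbers.

## 1 Introduction

High dimensional data are often examined through projections, because a density can be estimated on a line long after this has become impossible in the full space. *Projection pursuit* assigns an index of interest to each projection and looks for the best one (Friedman and Tukey, 1974; Huber, 1985). In clustering the index measures multimodality, or the density on a separating hyperplane.

The HSDC method of Hofmeyr et al. (2016) applies this idea to data streams. Each node of a hierarchy projects its data onto one direction, applies the dip test (Hartigan and Hartigan, 1985), and splits at an antimode if the test rejects. The direction is an estimate of the first principal component. High variance is only a proxy for the presence of clusters, and their experiments show the method deteriorating when many irrelevant features have large variance. A node that declines to split also says nothing about the directions it has not examined.

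One would like to search all directions. The relevant indices are not convex, and for arbitrary data even the widest empty slab is NP-hard to find (Karnin et al., 2012). Existing guarantees typically require a parametric model, a planted direction or well separated clusters.

In this article we show that log-concavity of the clusters is enough. For every fixed accuracy we prove the following.

(i) For any mixture of a fixed number of log-concave densities, a catalogue approximating all projections of fixed dimension can be computed in polynomial time. Every index that is uniformly continuous in the bounded Lipschitz distance can therefore be optimised globally, up to that accuracy.

(ii) Every isotropic log-concave distribution obeys a Lindeberg condition. There are $O(d)$ unit vectors such that the projection onto any direction nearly orthogonal to all of them is nearly Gaussian.

(iii) For location mixtures with weights bounded below and polynomially bounded condition number, a catalogue of the standardised univariate projections can be computed from a stream with $O(d)$ storage. This is the order of storage of one node of HSDC.

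The link between these results is that each cumulant tensor of a log-concave distribution has bounded operator norm however it is unfolded into a matrix. We show that such tensors are close to sums of rank one terms with a bounded frame operator, and that they can be optimised in polynomial time.

Section 2 reviews earlier work and Section 3 states the theorems. Sections 4 and 5 develop the algorithm, Section 6 applies it to specific criteria, and Section 7 concludes. Proofs are given in the appendix.

## 2 Related Work

Ben-David et al. (2009) studied the consistency of low density separators. Pavlidis et al. (2016) minimise the density on a hyperplane by local optimisation, and Hofmeyr (2021) does so incrementally. These works do not give a polynomial time method for approaching the global optimum.

Global guarantees are known in special models. These include Gaussian mixtures (Brubaker and Vempala, 2008; Moitra and Valiant, 2010), a low dimensional signal in Gaussian noise (Blanchard et al., 2006), and affine images of symmetric log-concave product distributions with a band removed (Cao and Vempala, 2023). Sum-of-squares methods certify upper bounds on directional moments (Kothari et al., 2018; Storozhenko, 2026). They also certify anti-concentration for certain non-Gaussian families, in quasi-polynomial time (Bakshi et al., 2024). Such certificates lead to clustering algorithms under separation conditions. Our aim is to determine which projected distributions actually occur, and to find directions that produce them.

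Most projections of many high dimensional distributions are nearly Gaussian (Diaconis and Freedman, 1984), and Klartag (2007) proved this for all isotropic log-concave distributions. Those theorems bound the measure of the exceptional directions. Result (ii) says where they lie.

We borrow several tools.

- The polynomial estimate in Lemma 4 is known; see Li and Liu (2022). Bizeul et al. (2026) bound the unfolding of a log-concave cumulant along one index.
- Lemma 7 uses atomic norm denoising (Bhaskar et al., 2013). It may be compared with the tensor approximation of de la Vega et al. (2005), whose error is proportional to the Euclidean norm. Here that norm can be of order $\sqrt d$.
- Contracting a tensor with a Gaussian vector that happens to correlate with the target is a device of Ma et al. (2016). Our analysis follows the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).
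- Mixtures are handled by list decoding of means (Charikar et al., 2017), with the filter of Diakonikolas et al. (2021a).
- The streaming version uses the randomly shifted rounding of Saks and Zhou (1999).

## 3 Problem Description

Let $d\ge2$. A *frame* is a tuple $V=(v_1,\dots,v_r)$ of unit vectors in $\mathbb R^d$, not necessarily orthogonal. If $X$ has distribution $P$, then $P_V$ denotes the distribution of $(v_1\cdot X,\dots,v_r\cdot X)$. We compare projections using

$$\mathrm{BL}(\pi,\pi')=\sup\Big\{\int\varphi\,d\pi-\int\varphi\,d\pi' \;:\; \varphi:\mathbb R^r\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$

This distance metrises weak convergence. If $r=1$ and $\pi$ has a density bounded by $L$, approximating a step by a ramp gives

$$\sup_b|\pi(-\infty,b]-\pi'(-\infty,b]|\le \mathrm{BL}(\pi,\pi')/s+Ls,\qquad 0<s\le1. \tag{1}$$

Our arguments apply to a class wider than the log-concave distributions.

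**Admissible Distribution** Let $K\ge1$. A distribution $\nu$ with nonsingular covariance $\Sigma$ is *$K$-admissible* if there is a distribution $\mu$ with finite moments such that $\nu\le K\mu$ and, for every polynomial $f$,

$$\mathrm{Var}_\mu f\le K\int \nabla f^\top\Sigma\,\nabla f\,d\mu .$$

The definition is affine invariant. A distribution is *isotropic* if it has mean zero and identity covariance. The recently proved Kannan–Lovász–Simonovits conjecture states that every isotropic log-concave $\mu$ satisfies $\mathrm{Var}_\mu f\le K_0\int|\nabla f|^2d\mu$ for locally Lipschitz $f\in L^2(\mu)$, with $K_0$ universal (Bizeul et al., 2026, Theorem 1.1). Hence **every log-concave density is $K_0$-admissible**. We use that theorem only to verify admissibility.

A log-concave distribution conditioned on an arbitrary event of probability at least $\beta$ is $12K_0\beta^{-2}$-admissible. Indeed, a univariate log-concave density with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). After conditioning it is at most $1/(\beta s)$, so its variance is at least $\beta^2s^2/12$.

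**Theorem 1** *Fix $k$, $r$, $K$ and $\epsilon\in(0,1)$. There are a constant $C$ and a randomised algorithm with the following property. Let*

$$P=\sum_{i=1}^k w_i\nu_i+\eta P_0,$$

*where the $\nu_i$ are $K$-admissible, $P_0$ is arbitrary, and the nonnegative weights $w_1,\dots,w_k,\eta$ sum to one. Draw $n=\lceil d^C\rceil$ independent observations. Apply to the sample and to $P$ any affine map of $\mathbb R^d$, possibly data dependent, after which*

$$\frac1n\sum_{t=1}^n x_tx_t^\top\preceq I. \tag{2}$$

*Given the normalised sample, the algorithm runs in time $n^C$ and returns at most $C$ frames. With probability at least $1-\epsilon$, for every frame $V$ there is a returned frame $V'$ with*

$$\mathrm{BL}(P_V,P_{V'})\le\eta+\epsilon .$$

*On the same event the empirical distribution $\hat P$ satisfies $\mathrm{BL}(\hat P_V,P_V)\le\epsilon$ for every $V$.*

Sphering the data achieves (2). So does centring them and dividing by the standard deviation of the first principal component.

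**Theorem 2** *Fix $K$ and $\epsilon>0$. There are $\delta\in(0,1)$ and $C$ with the following property. Let $X$ be isotropic and $K$-admissible in $\mathbb R^d$. Call a unit vector $v$ exceptional if*

$$\sup_b|\Pr(v\cdot X\le b)-\Phi(b)|>\epsilon,$$

*where $\Phi$ is the standard Gaussian distribution function. Then any family of exceptional vectors with pairwise inner products at most $\delta$ in absolute value has at most $Cd$ members. Consequently there are at most $Cd$ unit vectors $u_i$ such that no $v$ with $\max_i|u_i\cdot v|\le\delta$ is exceptional.*

The order $d$ cannot be reduced. For the uniform distribution on a cube and small $\epsilon$, all coordinate vectors are exceptional. One unit vector has inner product above $\delta$ in absolute value with at most $\delta^{-2}$ of them.

For the next theorem, the *standardised projection* on $v$ is $v\cdot X$ shifted and scaled to have mean zero and variance one.

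**Theorem 3** *Fix $K$, $\beta>0$ and $\epsilon\in(0,1)$. There is a constant $C$ with the following property. Let $X=X_0+X_1$, where $X_1$ is $K$-admissible and $X_0$ is an independent discrete vector taking each of its values with probability at least $\beta$. Suppose that $|EX|\le1$ and $\chi^{-1}I\preceq\mathrm{Cov}(X)\preceq I$ for a known $\chi$. There is a one pass algorithm which stores $Cd$ numbers, uses $(d\chi)^C$ independent observations and operations, and returns at most $C$ directions. With probability at least $1-\epsilon$, every standardised projection of $X$ is within $\epsilon$ in $\mathrm{BL}$ of the standardised projection on a returned direction.*

## 4 Methodology

For a symmetric tensor $T$ of order $j$, let $\|T\|$ be the Euclidean norm of its entries. Let $\|T\|_{(i)}$ be its operator norm when it is unfolded into a $d^i\times d^{j-i}$ matrix. We write $T(x)$ for the contraction of one index with $x$, and $T[v]=T(v,\dots,v)$. The cumulant tensors $\kappa_j$ of $X$ are defined by the formal identity $\log Ee^{z\cdot X}=\sum_j\kappa_j[z]/j!$.

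### 4.1 Controlling the Cumulants

We need a property that follows from admissibility and can be imposed on a weighted sample.

**Regular Distribution** For a formal power series $G$ with $G(0)=1$, define symmetric tensors $A_j(x)$ by

$$e^{z\cdot x}G(z)=\sum_{j\ge0}A_j(x)[z].$$

A distribution with finite moments is *$(m,B)$-regular*, with *witness* $G$, if

$$E\langle T,A_j(X)\rangle^2\le B^{2j}\|T\|^2$$

for $1\le j\le m$ and all symmetric $T$ of order $j$.

Only the terms of $G$ up to degree $m$ matter. If $X$ is $(m,B)$-regular, then $UX+b$ is $(m,\|U\|_{\rm op}B)$-regular, with witness $e^{-z\cdot b}G(U^\top z)$.

**Lemma 4** *An isotropic $K$-admissible distribution is $(m,K)$-regular for every $m$.*

**Lemma 5** *An $(m,B)$-regular distribution satisfies $\|\kappa_j\|_{(i)}\le j!\,(5B)^j$ for $1\le i<j\le m$.*

This growth is slow enough for finitely many cumulants to determine a projection approximately.

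**Lemma 6** *For all $r$, $\Gamma$ and $\epsilon>0$ there are $m\ge4$ and $\gamma\in(0,1)$ with the following property. Suppose that, for each $j\le m$, the joint cumulants of order $j$ of two distributions on $\mathbb R^r$ are bounded in absolute value by $j!\,\Gamma^j$ and differ by at most $\gamma$. Then the distributions are within $\epsilon$ in $\mathrm{BL}$.*

### 4.2 Counting Non-Gaussian Directions

When $X$ has independent coordinates, its cumulants are sums of rank one tensors along an orthonormal basis. The next lemma gives a substitute that needs no independence, and it is the basis of Theorem 2.

**Lemma 7** *Let $T$ be symmetric of order $j\ge2$ with $\|T\|_{(1)}\le\sigma$, and let $\tau>0$. There are finitely many unit vectors $a_s$ and scalars $c_s$ such that*

$$T=\sum_sc_sa_s^{\otimes j}+R,\qquad \sup_{|v|=1}|R[v]|\le\tau,\qquad \sum_s|c_s|\,a_sa_s^\top\preceq\frac{\sigma^2}{4\tau}I .$$

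### 4.3 Searching All Directions

**Signature** Given symmetric tensors $T_{l,j}$ of order $j$, for $l\le k$ and $1\le j\le m$, the *signature* of a frame is the vector of all the numbers $T_{l,j}(v_{a_1},\dots,v_{a_j})$.

**Proposition 8** *Fix $k,m,r$, $\sigma\ge1$ and $\gamma,\epsilon>0$. Suppose that $|T_{l,1}|\le\sigma$ and $\|T_{l,j}\|_{(i)}\le\sigma$ for $1\le i<j\le m$. A randomised algorithm with running time polynomial in $d$ returns a list of frames whose length is bounded independently of $d$. With probability at least $1-\epsilon$, the signature of every frame is within $\gamma$, in each coordinate, of the signature of a listed frame.*

The tensors of order at least three see a vector only through a certain seminorm. In that seminorm a standard Gaussian vector has size $O(\sqrt{\log d})$, so a scaled random guess lands near any given target with inverse polynomial probability. The guess is far from the target in Euclidean distance, and it does not control the quadratic forms. We correct this with a bounded number of perceptron steps, followed by the addition of a diffuse random vector.

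### 4.4 Handling Mixtures

A mixture need not be regular with a bounded constant, because the covariances of its components can differ by order $\sqrt d$ in Euclidean norm. Overlapping components may also be unidentifiable. However, any decomposition of the sample into a few regular pieces will serve. Once the witnesses are known, finding such a decomposition is a convex problem.

**Proposition 9** *Fix $m$, $B$ and $\alpha\in(0,1)$, and put $B'=(1+6\alpha^{-3/2})B$. From any $n$ points one can compute, in polynomial time, a list of at most $n^m$ witnesses with the following property. If a subset of at least $\alpha n$ points has an $(m,B)$-regular empirical distribution, then that distribution is $(m,B')$-regular with a witness from the list.*

It is essential that $B'$ does not depend on $m$, since Lemma 6 chooses $m$ after the growth rate has been fixed.

For witnesses $G^1,\dots,G^k$, with associated tensors $A_j^l$ regarded as vectors, consider the semidefinite programme

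$$\begin{aligned}
\text{maximise}\quad&\frac1n\sum_{l,t}p^l_t\\
\text{subject to}\quad&p_t^l\ge0,\qquad \sum_lp^l_t\le1,\\
&\frac1n\sum_tp_t^l\,A^l_j(x_t)A^l_j(x_t)^\top\preceq B'^{\,2j}I\qquad(l\le k,\ 1\le j\le m).
\end{aligned}\tag{3}$$

We call $p^l$ a *piece*, and $n^{-1}\sum_tp_t^l$ its *mass*.

## 5 The Projection Catalogue Algorithm

The constants are chosen in the following order. Put

$$\alpha=\frac{\epsilon}{4(5k+2)},\qquad B=\frac{2K}{\sqrt\alpha},\qquad \Gamma=\frac{5B'}{\sqrt\alpha},$$

with $B'$ as in Proposition 9. Take $m$ and $\gamma$ from Lemma 6 at accuracy $\epsilon/4$, and put $\sigma=m!\,\Gamma^m$.

**Algorithm 1: Projection Catalogue**

```
Input: a sample satisfying (2)
[Decompose the sample]
  Compute the list of witnesses (Proposition 9)
  Solve (3) for each k-tuple of witnesses; keep the best solution
  Discard pieces of mass below alpha; normalise the others
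[Search all directions]
  Compute the cumulants of each piece up to order m
  Return the frames given by Proposition 8, run with
    accuracy gamma and failure probability epsilon/2
```

The algorithm also checks its own assumption. For any data set satisfying (2), the proof of Theorem 1 shows that, with probability at least $1-\epsilon/2$, the catalogue covers all empirical projections to within $\epsilon/4$ plus the mass outside the retained pieces. That mass is observed. A node of a hierarchy can therefore stop on evidence about every direction.

### 5.1 Computational Complexity

We count real arithmetic operations, and treat eigendecompositions and semidefinite programmes of polynomial size as polynomial time operations. The first stage solves at most $n^{mk}$ programmes. The second makes polynomially many random trials, each with a bounded number of singular vector computations. Only $\lceil d^C\rceil$ observations are read, so the cost does not depend on the length of the stream.

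We have not estimated the exponent, which is large. Some dependence on the parameters should be expected. Statistical query algorithms need either accuracy $d^{-\Omega(k)}$ or superpolynomially many queries to detect a hidden multimodal direction in a mixture of $k$ Gaussians (Diakonikolas et al., 2017).

## 6 Results for Specific Criteria

In Sections 6.1 and 6.2, $P$ is normalised as in Theorem 1 with $\eta=0$, and $k$ and $K$ are fixed. Each algorithm below uses time and sample size polynomial in $d$, and succeeds with probability at least $1-\epsilon$.

### 6.1 Minimum Density Hyperplanes

For a bandwidth $h>0$ put $F_v(b)=E\,\Phi((b-v\cdot X)/h)$ and $f_v=F_v'$. Then $f_v(b)$ is the integral of the kernel smoothed density over the hyperplane $v\cdot x=b$, which is the criterion of Pavlidis et al. (2016). A balance condition excludes hyperplanes in the tails.

**Corollary 10** *Fix $h,\epsilon>0$ and $\beta\in(0,1/2]$. One can compute a unit vector $v'$ and a split point $b'$ such that $\beta-\epsilon\le F_{v'}(b')\le1-\beta+\epsilon$ and*

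$$f_{v'}(b')\le\epsilon+\inf\{f_v(b):|v|=1,\ \beta\le F_v(b)\le1-\beta\}.$$

Whole hierarchies can be treated in the same way. For a hierarchy with $r$ hyperplanes, smooth the indicator of each leaf to $\min\{1,\min_a(\pm(v_a\cdot x-b_a))^+/h\}$, where $a$ runs over its ancestors. This is a bounded Lipschitz function of $r$ projections. For fixed $r$, the smoothed leaf masses of every hierarchy are therefore nearly reproduced by a hierarchy built on a frame from the catalogue.

### 6.2 The Dip

The dip of a distribution is the supremum distance from its distribution function to the class of unimodal distribution functions.

**Corollary 11** *Fix $L,\epsilon>0$. One can compute a unit vector $v'$ such that $\mathrm{Dip}(P_{v'})\ge\mathrm{Dip}(P_v)-\epsilon$ for every $v$ whose projection has a density bounded by $L$.*

The comparison includes every direction when the components are log-concave with normalised covariances at least $L^{-2}I$.

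### 6.3 Labelled Data

**Corollary 12** *Fix $\epsilon>0$. Let $X$ have a log-concave density, and let $Y\in\{0,1\}$ depend on $X$ arbitrarily. From independent copies of $(X,Y)$ one can compute a halfspace whose error is within $\epsilon$ of that of the best halfspace.*

Kalai et al. (2008) reach this error with a classifier that is not a halfspace, and Diakonikolas et al. (2021b) return a halfspace when $X$ is Gaussian. See also Zheng (2026) on proper learning under log-concave marginals by methods of fixed degree.

## 7 Conclusions

For mixtures of a fixed number of log-concave densities, the choice of projection in divisive clustering admits a polynomial time additive approximation scheme. The clusters may overlap, and they need not be estimated or even be identifiable. The cumulant bounds behind this result also confine the non-Gaussian directions of a single log-concave distribution to $O(d)$ spherical caps.

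These results concern complexity, and the algorithm is not practical in its present form. We have assumed a stationary stream, and have obtained linear storage only for components of a common shape. Whether linear storage suffices for general log-concave mixtures is left open.

## Appendix A. Proofs

**Proof of Lemma 4.** Let $\mu$ be as in the definition of admissibility, and take $G(z)=1/E_\mu e^{z\cdot X}$. Then $A_0=1$ and $E_\mu A_j=0$ for $j\ge1$. Differentiating the generating series with respect to $x_i$ gives

$$\partial_i\langle T,A_j\rangle=\langle T(e_i),A_{j-1}\rangle .$$

By induction,

$$E_\mu\langle T,A_j\rangle^2\le K\sum_iK^{j-1}\|T(e_i)\|^2=K^j\|T\|^2 .$$

Passing from $\mu$ to $\nu$ costs a factor $K$, and $K^{j+1}\le K^{2j}$. □

**Proof of Lemma 5.** We work with formal series in $(z,z')$, truncated at degree $m$ in each variable. The part of a series $F$ of bidegree $(p,q)$ is $\langle z^{\otimes p},F_{pq}z'^{\otimes q}\rangle$ for a unique operator $F_{pq}$ between spaces of symmetric tensors. Multiplying two such parts amounts to taking the tensor product of the operators and compressing it to symmetric tensors. The norm

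$$\|F\|_B=\sum_{p,q\le m}(5B)^{-p-q}\|F_{pq}\|_{\rm op}$$

is therefore submultiplicative.

Take $F(z,z')=E[e^{z\cdot X}G(z)\,e^{z'\cdot X}G(z')]$. Then $F_{00}=1$, and $F_{pq}=E A_pA_q^\top$ has norm at most $B^{p+q}$ by the Cauchy–Schwarz inequality. Thus $\|F-1\|_B\le(5/4)^2-1=9/16$. The logarithmic series gives $\|\log F\|_B\le\log(16/7)<1$.

On the other hand,

$$\log F=\log Ee^{(z+z')\cdot X}+\log G(z)+\log G(z').$$

For $p,q\ge1$, only the first term contributes in bidegree $(p,q)$. Its contribution is the unfolding of $\kappa_{p+q}/(p!\,q!)$. Hence $\|\kappa_{p+q}\|_{(p)}\le p!\,q!\,(5B)^{p+q}$. □

**Proof of Lemma 6.** Otherwise there are pairs of distributions, more than $\epsilon$ apart, that satisfy the hypotheses with $m\to\infty$ and $\gamma\to0$. Each moment is a fixed polynomial in the cumulants, and so is eventually bounded. Along a subsequence both distributions therefore converge weakly, together with all their moments. The limits have the same cumulants, bounded by $j!\,\Gamma^j$. Their common moment generating series converges near zero, so the limits coincide. This is a contradiction. □

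**Proof of Lemma 7.** On symmetric tensors, let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of $\{\pm a^{\otimes j}:|a|=1\}$. Its dual norm is $\sup_{|v|=1}|R[v]|$. Let $S$ minimise $\frac12\|T-S\|^2+\tau\|S\|_*$, and put $R=T-S$. The optimality conditions are

$$\sup_{|v|=1}|R[v]|\le\tau,\qquad\langle R,S\rangle=\tau\|S\|_* .$$

By Carathéodory's theorem, $S=\sum_sc_sa_s^{\otimes j}$ with $c_s\ne0$ and $\sum_s|c_s|=\|S\|_*$. The two conditions force $R[a_s]=\tau\,\mathrm{sign}(c_s)$. Each $a_s$ is thus an extremum of $R[\cdot]$ on the sphere, and the Lagrange condition gives

$$R(u,a_s,\dots,a_s)=\tau\,\mathrm{sign}(c_s)\,a_s\cdot u\qquad\text{for all }u.$$

It follows that

$$\tau\sum_s|c_s|(a_s\cdot u)^2=\langle S(u),R(u)\rangle\le\tfrac14\|S(u)+R(u)\|^2\le\tfrac14\sigma^2|u|^2 .\qquad\square$$

**Proof of Theorem 2.** By Lemmas 4–6 and (1), there are $m$ and $\gamma\in(0,1)$, depending only on $K$ and $\epsilon$, such that every exceptional $v$ has $|\kappa_j[v]|>\gamma$ for some $3\le j\le m$. Put

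$$\sigma=m!\,(5K)^m,\qquad F=\frac{\sigma^2}{2\gamma},\qquad\rho=\frac{\gamma}{4F},\qquad\delta=\frac{\rho^2}2 .$$

Fix $j$, and apply Lemma 7 to $\kappa_j$ with $\tau=\gamma/2$. Then $\sum_s|c_s|a_sa_s^\top\preceq FI$, and taking traces gives $\sum_s|c_s|\le Fd$.

If $|\kappa_j[v]|>\gamma$, then $\sum_s|c_s||a_s\cdot v|^3\ge\gamma/2$. The terms with $|a_s\cdot v|<\rho$ contribute at most $\rho F=\gamma/4$. Hence

$$\sum_{s:\,|a_s\cdot v|\ge\rho}|c_s|\ge\gamma/4. \tag{4}$$

Now take $N$ such vectors $v_i$, with pairwise inner products at most $\delta$ in absolute value. Suppose a unit vector $a$ has $|a\cdot v_i|\ge\rho$ for $q$ of them. Summing those $q$ vectors with suitable signs gives $q^2\rho^2\le q+q^2\delta$, so $q\le2/\rho^2$. Adding (4) over the $N$ vectors now yields

$$N\gamma/4\le2Fd/\rho^2 .$$

Summing this bound over $j$ proves the first assertion. For the second, take the $u_i$ to be a maximal family of the stated kind. □

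**Proof of Proposition 8.** Regard a frame as a vector $v\in\mathbb R^{rd}$, so that $|v|^2=r$. Let $\zeta>0$ be a small constant. The constants in $O(\zeta)$ depend only on $k,m,r,\sigma$, and "bounded" means bounded independently of $d$. Put $M=\lceil\zeta^{-4}\rceil$. If $d<M$, a net of all frames has bounded size and suffices. We therefore assume $d\ge M$.

Let $\mathcal Q$ consist of the symmetric matrices of the quadratic forms $T_{l,2}(x_a,x_b)$ and $|x_a|^2$ on $\mathbb R^{rd}$. They have operator norm at most $\sigma$. Let $\Theta$ be a $\zeta$-net, of bounded size, of the unit sphere of $\mathbb R^{\mathcal Q}$. For $\theta\in\Theta$, let $\Pi_\theta$ project onto eigenvectors for the $M$ largest eigenvalues of $Q_\theta=\sum_Q\theta_QQ$. Let $\mathcal E$ be the sum of the ranges of the $\Pi_\theta$, and put $\delta=\zeta/\sqrt{M|\Theta|}$.

We describe a trial that does not depend on the target $v$, and analyse it for a fixed $v$.

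*Step 1: a random guess.* For $T=T_{l,j}$ with $j\ge3$, regard $T(x_a)$ as a $d\times d^{j-2}$ matrix. Define the seminorm

$$N(x)=\max_{l,\ j\ge3,\ a}\|T_{l,j}(x_a)\|_{\rm op}\le\sigma|x| .$$

The bounds on $\|T\|_{(1)}$ and $\|T\|_{(2)}$ say that

$$\sum_iT(e_i)T(e_i)^\top\preceq\sigma^2I,\qquad\sum_iT(e_i)^\top T(e_i)\preceq\sigma^2I. \tag{5}$$

Under (5), a standard Gaussian series of these $d_1\times d_2$ matrices has norm above $s$ with probability at most $(d_1+d_2)e^{-s^2/(2\sigma^2)}$ (Tropp, 2012, Theorem 1.5). Let $g$ be standard Gaussian in $\mathbb R^{rd}$, and put $s^2=2\sigma^2\log(4rkmd^m)$. Then $\Pr(N(g)\le s)\ge1/2$.

For a symmetric set $D$ and any vector $u$,

$$\Pr(g\in u+D)=e^{-|u|^2/2}E[\mathbb I_D(g)\cosh(u\cdot g)]\ge e^{-|u|^2/2}\Pr(g\in D).$$

The guess $\tilde v=\delta g/s$ therefore satisfies

$$\Pr\big(N(\tilde v-v)\le\delta\big)\ge\tfrac12\,(4rkmd^m)^{-r\sigma^2/\delta^2}. \tag{6}$$

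Assume from now on that this event occurs.

*Step 2: the structured part.* For any $y$ we can compute a vector $e(y)$ such that

$$|e(y)\cdot x|\le N(x)\ \text{ for all }x,\qquad e(y)\cdot(y-\tilde v)\ge\tfrac12N(y-\tilde v).$$

To do so, take $e(y)\cdot x=u^\top T(x_a)u'$, where $T$, $a$ and the unit vectors $u,u'$ attain at least half the maximum defining $N(y-\tilde v)$.

Let $\mathcal T(y)$ consist of $e(y)$, the vectors $Qy$ for $Q\in\mathcal Q$, an orthonormal basis of $\mathcal E$, and the vectors representing the linear forms $T_{l,1}(x_a)$. Put $L_0=2\sigma\sqrt r$. A *move* replaces $y$ by $y\pm\delta L_0^{-2}e$ for some $e\in\mathcal T(y)$. Starting at zero, generate every point reachable in at most $rL_0^2/\delta^2$ moves. The number of these points is bounded.

While $|v-y|\le\sqrt r$, all members of $\mathcal T(y)$ have length at most $L_0$. If one of them has $|e\cdot(v-y)|>\delta$, the move with the correct sign reduces $|v-y|^2$ by at least $\delta^2/L_0^2$. Since $|v|^2=r$, some generated $y$ has a residual $\Delta=v-y$ with $|\Delta|^2\le r$ and $|e\cdot\Delta|\le\delta$ for all $e\in\mathcal T(y)$. For this $y$,

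$$\tfrac12N(y-\tilde v)\le e(y)\cdot(y-v)+e(y)\cdot(v-\tilde v)\le2\delta .$$

Consequently

$$N(\Delta)\le5\delta,\qquad |T_{l,1}(\Delta_a)|\le\delta,\qquad |v^\top Qv-y^\top Qy-\Delta^\top Q\Delta|\le2\delta, \tag{7}$$

and the projection of $\Delta$ onto $\mathcal E$ has length at most $\zeta$.

*Step 3: the remaining variance.* Let $\Delta'$ be the projection of $\Delta$ onto $\mathcal E^\perp$. It is orthogonal to the $M$ leading eigenvectors of each $Q_\theta$, so

$$\Delta'^\top Q_\theta\Delta'\le|\Delta'|^2\,\mathrm{tr}(Q_\theta\Pi_\theta)/M\qquad(\theta\in\Theta).$$

In $\mathbb R^{\mathcal Q}$ put $b=(\Delta'^\top Q\Delta')_Q$ and $b_\theta=|\Delta'|^2(\mathrm{tr}(Q\Pi_\theta)/M)_Q$. We have shown that $\theta\cdot(b-b_\theta)\le0$. Any unit vector $\theta'$ is within $\zeta$ of some $\theta\in\Theta$, and then $\theta'\cdot(b-b_\theta)\le O(\zeta)$. By separation, $b$ is within $O(\zeta)$ of the convex hull of the $b_\theta$.

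Hence there is a matrix $S=\sum_\theta\lambda_\theta\Pi_\theta/M$, with $\lambda_\theta\ge0$ and $\sum_\theta\lambda_\theta\le r$, such that

$$\mathrm{tr}(QS)=\Delta^\top Q\Delta+O(\zeta)\qquad(Q\in\mathcal Q). \tag{8}$$

Rounding each $\lambda_\theta$ down to a multiple of $\zeta/|\Theta|$ preserves (8). The trial tries all of the boundedly many resulting matrices. Each satisfies $0\preceq S\preceq(r/M)I$ and $\mathrm{tr}\,S\le r$.

*Step 4: the diffuse part.* Draw a centred Gaussian vector $\xi$ with covariance $S$. The variances of $T_{l,1}(\xi_a)$, $y^\top Q\xi$ and $\xi^\top Q\xi$ are $O(1/M)$. Their means are $0$, $0$ and $\mathrm{tr}(QS)$.

To bound $N(\xi)$, write $W=T(\xi_a)=\sum_ig_iW_i$ with independent standard Gaussian $g_i$. By (5), both $EWW^\top$ and $EW^\top W$ have norm at most $r\sigma^2/M$. Their common trace is at most $r\sigma^2$. Wick's formula gives

$$E\,\mathrm{tr}(WW^\top)^2=\mathrm{tr}(EWW^\top)^2+\mathrm{tr}(EW^\top W)^2+\sum_{i,i'}\mathrm{tr}(W_iW_{i'}^\top)^2 ,$$

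where each square is taken before the trace. The last term is at most the second, because $\mathrm{tr}(H^2)\le\mathrm{tr}(HH^\top)$. Therefore $E\|W\|_{\rm op}^4\le3r^2\sigma^4/M$.

By Markov's inequality, with probability at least $1/2$ the quantity $N(\xi)$ and all the above deviations from the means are $O(\zeta)$.

*Step 5: conclusion.* On that event put $x=y+\xi$. By (7) and (8), the linear and quadratic forms take the same values at $x$ and $v$ up to $O(\zeta)$. In particular $|x_a|=1+O(\zeta)$. Also $N(x-v)=O(\zeta)$. Replacing one argument at a time shows that the signature entries of order $j\ge3$ agree up to $O(\zeta)$ as well. Scaling each $x_a$ to unit length changes them by a further $O(\zeta)$.

The trial outputs this normalised frame for every generated $y$ and every $S$. Choose $\zeta$ so that the total error is at most $\gamma/3$. By (6), a trial then succeeds for $v$ with inverse polynomial probability.

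All signatures lie in a fixed cube of bounded dimension. A bounded number of target frames thus represents every signature to within $\gamma/3$. Polynomially many trials succeed for all these targets with probability at least $1-\epsilon$. Finally, divide the cube into cells of side $\gamma/3$ and retain one output frame from each occupied cell. □

Proposition 9 rests on the following version of the filter of Diakonikolas et al. (2021a). We include its proof for completeness.

**Lemma 13** *Given points $\xi_1,\dots,\xi_n$ and numbers $\alpha\in(0,1)$ and $s>0$, one can compute in polynomial time a list of at most $n$ vectors with the following property. Suppose that $|J|\ge\alpha n$ and $|J|^{-1}\sum_{t\in J}(\xi_t-b)(\xi_t-b)^\top\preceq s^2I$. Then some listed vector is within $6\alpha^{-3/2}s$ of $b$.*

**Proof** Rescale so that $s=1$. We maintain weights $q_t\in[0,1]$, initially one. Write $q=n^{-1}\sum_tq_t$ and $q_J=n^{-1}\sum_{t\in J}q_t$. The invariant is $q_J\ge\alpha\sqrt q$, which implies $q_J\ge\alpha^2$ and $q_J\ge\alpha q$.

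Let $\bar\xi$ and $\Sigma$ be the weighted mean and covariance of all the points, and let $\bar\xi_J$ be the weighted mean on $J$. The invariant shows that the weighted covariance on $J$ is at most $\alpha^{-2}I$, and that

$$|\bar\xi_J-b|\le\alpha^{-1},\qquad(\bar\xi_J-\bar\xi)(\bar\xi_J-\bar\xi)^\top\preceq\Sigma/\alpha. \tag{9}$$

Put $\ell=\lceil4/\alpha\rceil$. Let $\lambda_i,u_i$ be the eigenvalues and eigenvectors of $\Sigma$ in decreasing order, with $\lambda_\ell=0$ if the dimension is below $\ell$. If $\lambda_\ell>4\alpha^{-2}$, define the scores

$$\tau_t=\sum_{i\le\ell}\big(u_i\cdot(\xi_t-\bar\xi)\big)^2/\lambda_i .$$

Their weighted mean is $\ell$. Their weighted mean on $J$ is at most $\ell/4+1/\alpha\le\ell/2$.

Multiply each $q_t$ by $1-\tau_t/\tau_{\max}$, where the maximum is over points of positive weight. With $x=\ell/\tau_{\max}$, this multiplies $q$ by $1-x$, and $q_J$ by at least $1-x/2\ge\sqrt{1-x}$. The invariant is preserved, and one more weight becomes zero.

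After at most $n$ rounds, therefore, $\lambda_\ell\le4\alpha^{-2}$. (If all weights vanish, no $J$ exists and we return nothing.) Let $\Pi$ project onto the leading $\ell$ eigenvectors, or onto the whole space if its dimension is smaller. List the vectors $\Pi\xi_t+(I-\Pi)\bar\xi$.

Some $t\in J$ has $|\Pi(\xi_t-\bar\xi_J)|\le\sqrt\ell/\alpha$. By (9), $|(I-\Pi)(\bar\xi-\bar\xi_J)|\le2\alpha^{-3/2}$. The total error is at most $\alpha^{-1}+\sqrt\ell/\alpha+2\alpha^{-3/2}\le6\alpha^{-3/2}$. □

**Proof of Proposition 9.** Put $D=6\alpha^{-3/2}$ and $h_0=1$. For $j\ge1$ put $s_j=B^j(1+D)^{j-1}$ and $h_j=Ds_j$. Then $s_j=\sum_{i<j}B^{j-i}h_i$.

We construct $G'=1+\sum_jG'_j[z]$ one degree at a time. Given $G'_1,\dots,G'_{j-1}$, the corresponding tensor has the form $A'_j(x)=\xi(x)+G'_j$, where $\xi$ is known. Apply Lemma 13 to the points $\xi(x_t)$ with $s=s_j$, and let $-G'_j$ range over its output. After $m$ levels there are at most $n^m$ witnesses.

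Let $J$ be a subset as in the statement, with witness $G$ and tensors $A_j$. Write $G'=GH$, with $H=1+\sum_iH_i[z]$. We claim that some branch has $\|H_i\|\le h_i$ for all $i\le m$. Suppose this holds for $i<j$. Comparing coefficients gives

$$A'_j(x)=H_j+R(x),\qquad R(x)=\sum_{i<j}\mathrm{Sym}\big(A_{j-i}(x)\otimes H_i\big).$$

The contraction of a symmetric tensor $T$ with $H_i$ has norm at most $h_i\|T\|$. Hence the root mean square of $\langle T,R\rangle$ on $J$ is at most $s_j\|T\|$.

Now $\xi=b+R$, where $b=H_j-G'_j$. This $b$ does not depend on the choice of $G'_j$, since neither $\xi$ nor $R$ does. Lemma 13 therefore supplies a choice with $\|H_j\|=\|b+G'_j\|\le h_j$, which proves the claim. On this branch the root mean square of $\langle T,A'_j\rangle$ is at most $(s_j+h_j)\|T\|=B'^{\,j}\|T\|$. □

**Proof of Theorem 1.** We use the constants of Section 5. By taking $C$ large, the sampling events below hold together with probability at least $1-\epsilon/2$.

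*The sample contains regular subsets.* Consider a component with $w_i\ge4\alpha$, in coordinates where it is isotropic. It is $(m,K)$-regular by Lemma 4, so $E\|A_j\|^2\le K^{2j}d^j$. Let $J_i$ consist of its observations that satisfy

$$\|A_j(x)\|^2\le mK^{2j}d^j/\alpha\qquad\text{for all }1\le j\le m .$$

This restriction removes probability at most $\alpha$ from the component. Thus $|J_i|\ge\alpha n$, and these sets together omit a fraction at most $\eta+(4k+2)\alpha$ of the sample.

Under the restricted distribution, the second moment matrix of $A_j$ is at most $2K^{2j}I$. Its empirical version on $J_i$ has mean squared Euclidean error $O(d^{2m}/n)$. By Chebyshev's inequality, $J_i$ is $(m,2K)$-regular in these coordinates.

Lemma 5 gives $E|X|^4=O(d^2)$ for the component. Another use of Chebyshev's inequality shows that its observations number at least $2\alpha n$ and have empirical covariance at least $I/2$. Let $U$ be the linear part of the map from these coordinates to the normalised ones. Then (2) forces $\alpha UU^\top\preceq I$. Hence $J_i$ is $(m,B)$-regular after normalisation, whichever map was chosen.

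*The catalogue covers the sample.* By Proposition 9, the indicators of the $J_i$, padded with zero pieces, are feasible for one of the programmes (3). After the light pieces are discarded, the uncovered mass is at most $\eta+(5k+2)\alpha=\eta+\epsilon/4$.

Each retained piece, once normalised, is $(m,B'/\sqrt\alpha)$-regular. By (2) its mean has length at most $\alpha^{-1/2}$. Lemma 5 shows that Proposition 8 applies, and that all joint cumulants of order $j\le m$ along a frame are bounded by $j!\,\Gamma^j$.

For each $V$, Proposition 8 and Lemma 6 now give one listed $V'$ whose projection is within $\epsilon/4$ of that of $V$ on every retained piece. Adding the pieces and the uncovered mass gives

$$\mathrm{BL}(\hat P_V,\hat P_{V'})\le\eta+\epsilon/2 .$$

*The sample represents the population.* Preimages of boxes under affine maps $\mathbb R^d\to\mathbb R^r$ form a class of VC dimension $O(d)$. For large $C$, their probabilities under $\hat P$ and $P$ agree uniformly to any prescribed constant accuracy.

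By (2), every $\hat P_V$ puts all but $\epsilon/32$ of its mass in one fixed cube. Dividing this cube into a bounded number of small boxes gives $\sup_V\mathrm{BL}(\hat P_V,P_V)\le\epsilon/4$. The triangle inequality completes the proof. □

**Proof of Theorem 3.** Let $\Sigma=\mathrm{Cov}(X)$, and write $X^\circ=\Sigma^{-1/2}(X-EX)=X_0^\circ+X_1^\circ$ with both terms centred. Both terms have covariance at most $I$. Hence $|X_0^\circ|\le\beta^{-1/2}$, and $X_1^\circ$ is $(m,K)$-regular for every $m$.

Use the witness of $X_1^\circ$, condition on $X_0^\circ$, and expand $e^{z\cdot X_0^\circ}$. Since $\sum_{i\le j}K^{j-i}\beta^{-i/2}/i!\le(K+\beta^{-1/2})^j$, the vector $X^\circ$ is $(m,K+\beta^{-1/2})$-regular. Take $m$ and $\gamma$ from Lemmas 5 and 6 at accuracy $\epsilon/2$. It suffices to run Proposition 8, at accuracy $\gamma/2$, on tensors within $\gamma/4$ of the cumulants of $X^\circ$. We do this without storing the tensors.

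*Reading moments.* There are at most $md^m$ raw moments of $X$ of order at most $m$, and the corresponding monomials have bounded variance. Take a grid of spacing $\rho$ with one uniformly random offset. With probability at least $1-\epsilon/4$, every moment is at least $\epsilon\rho/(8md^m)$ from the grid.

Whenever a moment is needed, average the monomial over fresh observations and round down to the grid. If $1/\rho$ and the number of requests are polynomial, polynomially many observations per request make all the answers equal to the rounded true moments, with probability at least $1-\epsilon/4$. This follows from Chebyshev's inequality and a union bound. We thus have read access to a fixed table of approximate moments, and hence of approximate cumulants $\tilde\kappa_j$.

*Standardising.* Let $U$ be the binomial series for $\tilde\kappa_2^{-1/2}$ in powers of $I-\tilde\kappa_2$, truncated after polynomially many terms. For small $\rho$ we have $\|I-\tilde\kappa_2\|_{\rm op}\le1-1/(2\chi)$, so the series converges geometrically. The matrix $U$ can be applied to a vector with $O(d)$ storage.

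Put $T_1=0$ and $T_2=I$. For $j\ge3$, let $T_j$ have entries $\tilde\kappa_j(Ue_{i_1},\dots,Ue_{i_j})$. Each entry is computed by forming $j$ vectors and summing over the table. A sufficiently small inverse polynomial $\rho$ gives the required accuracy $\gamma/4$ in Euclidean norm, and also $\|\Sigma^{1/2}U-I\|_{\rm op}\le\epsilon/4$.

*Searching.* Every $Q_\theta$ is now a multiple of $I$, so $\Pi_\theta$ can be taken to project onto the first $M$ coordinates. A trial stores a bounded number of vectors. Signatures are sums over tensor entries, and the output is pruned as it is produced.

It remains to compute $e(y)$. For $W=T_j(y-\tilde v)$, the product $WW^\top u$ can be accumulated one column at a time. Running $O(\log d)$ power iterations from each coordinate vector in turn finds a unit vector $u$ with $|W^\top u|\ge\|W\|_{\rm op}/2$. The entries of $u'=W^\top u/|W^\top u|$ are recomputed when needed. So $e(y)$ also takes $O(d)$ storage and polynomial time.

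Run the search with failure probability $\epsilon/2$, and return $Uv'$ for each listed $v'$. The standardised projection on $Uv'$ is $v''\cdot X^\circ$ for a unit vector $v''$ with $|v''-v'|\le\epsilon/2$. It is therefore within $\epsilon/2$ of $v'\cdot X^\circ$ in $\mathrm{BL}$. Every standardised projection has the form $v\cdot X^\circ$, so the result follows. □

**Proof of Corollary 10.** Both $f_v(b)$ and $F_v(b)$ are Lipschitz in $b$, and are integrals against $P_v$ of bounded Lipschitz functions. The constants depend only on $h$. Apply Theorem 1 at a sufficiently small accuracy. Replacing $v$ by its listed representative, and $P$ by $\hat P$, then changes both quantities by at most $\epsilon/8$, uniformly in $b$.

By (2) and Chebyshev's inequality, the balanced split points lie in a bounded interval. Search the listed directions and a sufficiently fine grid in that interval. Among pairs whose empirical $F$ lies in $[\beta-\epsilon/2,1-\beta+\epsilon/2]$, return one with the smallest empirical $f$. □

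**Proof of Corollary 11.** By its definition, the dip is 1-Lipschitz for the supremum distance between distribution functions. By (1) and Theorem 1 at a sufficiently small accuracy, every projection with density at most $L$ is within $\epsilon/2$ of a listed projection in this distance. The VC bound for halfspaces makes all empirical dips accurate to $\epsilon/4$. Return the listed direction with the largest empirical dip. □

**Proof of Corollary 12.** Sphere the sample, and regard the two classes as the components in Theorem 1. Its proof uses admissibility only for components of weight at least $4\alpha$, and $\alpha$ does not depend on $K$. Such components are admissible by the conditioning remark in Section 3.

In (3), restrict each of the two pieces to its own class. The sets $J_i$ remain feasible. The proof of Theorem 1 then gives, for every $v$, one listed $v'$ that approximates the projections of both measures $\Pr(X\in\cdot\,,Y=0)$ and $\Pr(X\in\cdot\,,Y=1)$ to any prescribed accuracy.

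With high probability the normalised covariance of $X$ is at least $I/2$, so these projected measures have densities at most $\sqrt2$. By the ramp argument in (1), we may ensure that changing the normal of a halfspace from $v$ to $v'$ changes its error by at most $\epsilon/2$. Minimise the empirical error over the listed normals, all thresholds and both orientations. The VC bound completes the proof. □
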